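# A short proof of the Fuk–Nagaev inequality for suprema of unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchina (2021) bounded the Conditional Value-at-Risk of $Z-\mathbb E[Z]$, where $Z$ is the supremum of a countably indexed, possibly non-centered empirical process built on independent and identically distributed variables whose envelope has a weak moment of order $p>2$. We give a short proof of this theorem which relies on no earlier concentration or comparison inequality. It consists of one conditional second moment estimate and one pointwise bound on the exponential function. The resulting inequality is slightly stronger: the factor $\sigma+\sqrt{v_n}$ becomes $\sqrt{\sigma^2+v_n}$, and the constant in the polynomial term is divided by more than three. Left deviations follow from the same argument, when the envelope is square integrable and the negative parts of the coordinates have uniformly bounded moments of some order $r>2$.

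**Keywords:** Fuk–Nagaev inequality, empirical processes, Doob martingale, Conditional Value-at-Risk.

**2020 Mathematics Subject Classification:** 60E15, 60G42.

## 1. Introduction

Consider independent and identically distributed random vectors $X_k=(X_{k,t})_{t\in\mathcal T}$, $k=1,\dots,n$, whose real coordinates are centered and indexed by a nonempty countable set $\mathcal T$. Their envelopes and upper envelopes are
$$
M_k:=\sup_{t\in\mathcal T}|X_{k,t}|,\qquad H_k:=\sup_{t\in\mathcal T}X_{k,t}.
$$
Our standing assumption is $\mathbb E[M_1^2]<\infty$, and we put $\sigma^2:=\sup_{t\in\mathcal T}\mathbb E[X_{1,t}^2]$. Given real numbers $(c_t)_{t\in\mathcal T}$, we study
$$
Z:=\sup_{t\in\mathcal T}\,(S_{n,t}+nc_t),\qquad S_{n,t}:=X_{1,t}+\dots+X_{n,t}. \tag{1.1}
$$
We suppose that $\sup_t c_t<\infty$, since otherwise $Z$ is almost surely infinite. Then $|Z-n\sup_t c_t|\le M_1+\dots+M_n$, so $Z$ is square integrable.

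For bounded envelopes, the concentration of such suprema is described by Talagrand's inequality [Tal96], whose constants were later sharpened by Rio [Rio02], Bousquet [Bou03] and Klein and Rio [KR05]. Unbounded envelopes were considered by Adamczak [Ada08], Einmahl and Li [EL08] and Lederer and van de Geer [LvdG14], who control the deviations above $(1+\varepsilon)\mathbb E[Z]$. Marchina [Mar21, Theorem 2.1] obtained an inequality centered exactly at $\mathbb E[Z]$. Write
$$
\Lambda_p^+(X):=\sup_{s>0}s\,\mathbb P(X>s)^{1/p}.
$$
His theorem states that if $p>2$ and $\Lambda_p^+(M_1)<\infty$, then for all $u\in\,]0,1[$,
$$
\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{2n\log(1/u)}\,\big(\sigma+\sqrt{v_n}\big)+3\mu_p\,n^{1/p}\Lambda_p^+(M_1)\,u^{-1/p}, \tag{1.2}
$$
where $\mu_p:=2+\max(4/3,p/3)$. Consequently, $Z-\mathbb E[Z]$ exceeds the right-hand side with probability at most $u$. The Conditional Value-at-Risk $\widetilde Q$ and the correction $v_n$ are defined in Sections 1.1 and 1.3.

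The purpose of this note is to prove (1.2) from first principles.

### 1.1. Quantiles and Conditional Value-at-Risk

**Definition 1.1.** For an integrable random variable $X$ and $u\in\,]0,1[$, set
$$
Q_X(u):=\inf\{x\in\mathbb R:\mathbb P(X>x)\le u\},\qquad \widetilde Q_X(u):=\frac1u\int_0^uQ_X(s)\,ds .
$$

The function $Q_X$ is nonincreasing, and under Lebesgue measure on $]0,1[$ it has the law of $X$. In particular $Q_X\le\widetilde Q_X$, and so
$$
\mathbb P\big(X>\widetilde Q_X(u)\big)\le u. \tag{1.3}
$$
We need two further standard facts (see [RU00, Pin14]). For integrable $X,Y$ and $\lambda>0$,
$$
\widetilde Q_X(u)\le\widetilde Q_Y(u)+u^{-1}\,\mathbb E|X-Y|, \tag{1.4}
$$
$$
\widetilde Q_X(u)\le\lambda^{-1}\big(\log\mathbb E[e^{\lambda X}]+\log(1/u)\big). \tag{1.5}
$$
For (1.4), integrate $Q_X\le a+(Q_X-a)_+$ over $]0,u[$. This gives $\widetilde Q_X(u)\le a+u^{-1}\mathbb E[(X-a)_+]$ for every real $a$, with equality at $a=Q_X(u)$. Now take $a=Q_Y(u)$ and use $(X-a)_+\le(Y-a)_++|X-Y|$. For (1.5), Jensen's inequality gives $\exp(\lambda\widetilde Q_X(u))\le u^{-1}\int_0^ue^{\lambda Q_X(s)}ds\le u^{-1}\mathbb E[e^{\lambda X}]$.

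### 1.2. Aim and organization of the paper

The proof in [Mar21], which is the only one known to us, splits the Doob martingale of $Z$ into two martingales. The bracket of the second is controlled through a comparison inequality of Bentkus [Ben08]. Rio's Fuk–Nagaev inequality [Rio17, Theorem 4.1] is then applied to each martingale, and the results are added by subadditivity of $\widetilde Q$. A substantial part of the work lies in Rio's inequality. His method expands the log-Laplace transform in a power series, interpolates between moments, and combines the inverse Legendre transforms of three pieces of the series. A detailed account under strong moments, extended to smooth Banach spaces, is given by Mollenhauer and Fiedler [MF25, Section 4].

We make two simplifications.

- **The martingale is not split.** Its conditional variances are bounded by factoring a difference of two squares (Lemma 3.1). This removes the second martingale and the comparison inequality.
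- **The martingale inequality is proved directly.** It follows from a single pointwise estimate (Lemma 3.2), which rests on the monotonicity of $(\log s)/s$. No interpolation of moments or calculus of Legendre transforms is needed.

Several ingredients are borrowed. Martingale differences of this kind go back to Yurinskii [Yur74]. The two-sided bound (3.1), the exchangeability argument and the quantity $v_n$ come from [Mar21]; see [Mar19] for a related martingale treatment of bounded classes. The difference of squares is the device behind the bound $\operatorname{Var}(Z)\le n\sigma^2+2\mathbb E[Z]$ for centered processes with envelope at most $1$ (see [Bou03] and [BLM13, Chapter 11]). We combine it with the usual threshold argument of Neyman–Pearson type. Treating small, intermediate and large increments separately is the idea of Fuk and Nagaev [FN71]. The truncation level, and the use of (1.4) and (1.5) on the two resulting parts, are taken from [Rio17].

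The results are stated in Section 2 and proved in Section 3.

### 1.3. The variance factor

For $k=1,\dots,n$, let
$$
E_k:=\frac1k\,\mathbb E\Big[\sup_{t\in\mathcal T}\,(X_{1,t}+\dots+X_{k,t})\Big],
$$
and write $\Psi:=Q_{2M_1}$. Since $0\le E_k\le\mathbb E[M_1]=\frac12\int_0^1\Psi(s)\,ds$, we can choose $q_k\in[0,1[$ with
$$
\int_0^{q_k}\Psi(s)\,ds=E_k. \tag{1.6}
$$
Define
$$
w_k:=\int_0^{q_k}\Psi(s)^2\,ds,\qquad v_n:=\frac1n\sum_{k=1}^nw_k. \tag{1.7}
$$
The value of $w_k$ does not depend on the choice of $q_k$, because $\Psi$ vanishes between any two solutions of (1.6).

This is the same $v_n$ as in [Mar21, Notation 1.7]. Indeed, the variable $\zeta_k$ defined there has distribution function $\max(1-q_k,\mathbb P(2M_1\le x))$ for $x\ge0$. It therefore has the law of $\Psi(U)\mathbf 1_{U<q_k}$, with $U$ uniform on $]0,1[$, and $\mathbb E[\zeta_k^2]=w_k$.

## 2. Fuk–Nagaev type inequalities

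For $p>2$, set
$$
\kappa_p:=\max(1,p/3)+\frac p{p-1}.
$$
The assumptions of Section 1 are in force in both theorems below.

**Theorem 2.1.** *Let $Z$ be given by (1.1). Suppose that $\Lambda_p^+(H_1)<\infty$ for some $p>2$. Then, for all $u\in\,]0,1[$,*
$$
\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{2n(\sigma^2+v_n)\log(1/u)}+\kappa_p\,n^{1/p}\Lambda_p^+(H_1)\,u^{-1/p}. \tag{a}
$$
*Hence*
$$
\mathbb P\Big(Z>\mathbb E[Z]+\sqrt{2n(\sigma^2+v_n)\log(1/u)}+\kappa_p\,n^{1/p}\Lambda_p^+(H_1)\,u^{-1/p}\Big)\le u. \tag{b}
$$

**Remark 2.2.** We have $\sqrt{\sigma^2+v_n}\le\sigma+\sqrt{v_n}$, $H_1\le M_1$ and $\kappa_p<\mu_p$. Thus Theorem 2.1 contains (1.2) and the associated deviation inequality, that is, both parts of [Mar21, Theorem 2.1].

The same proof gives the left deviations, and recovers [Mar21, Theorem 2.5].

**Theorem 2.3.** *Let $Z$ be given by (1.1). Suppose that $m_r^r:=\sup_{t\in\mathcal T}\mathbb E[(-X_{1,t})_+^r]<\infty$ for some $r>2$. Then, for all $u\in\,]0,1[$,*
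$$
\widetilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2n(\sigma^2+v_n)\log(1/u)}+\kappa_r\,n^{1/r}m_r\,u^{-1/r},
$$
*and $\mathbb E[Z]-Z$ exceeds the right-hand side with probability at most $u$.*

Both theorems will be derived from the next inequality. Given a filtration $(\mathcal F_k)_{0\le k\le n}$, we write $\mathbb E_k$ and $\mathbb P_k$ for conditional expectation and probability given $\mathcal F_k$.

**Proposition 2.4.** *Let $D_1,\dots,D_n$ be adapted and square integrable. Let $p>2$ and $V,B\ge0$ be constants such that, almost surely,*
$$
\sum_{k=1}^n\mathbb E_{k-1}[D_k^2]\le V\qquad\text{and}\qquad\sum_{k=1}^n\mathbb P_{k-1}(D_k>s)\le(B/s)^p\quad\text{for all }s>0. \tag{2.1}
$$
*Then $W:=\sum_{k=1}^n(D_k-\mathbb E_{k-1}[D_k])$ satisfies, for all $u\in\,]0,1[$,*
$$
\widetilde Q_W(u)\le\sqrt{2V\log(1/u)}+\kappa_pB\,u^{-1/p}.
$$

For martingale differences, this is the inequality of Rio used in [Mar21], with $\kappa_p$ in place of $\mu_p$. Allowing non-centered $D_k$ lets us treat both tails of $Z$ in the same way.

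## 3. Proofs

### 3.1. Preliminaries

In this subsection, the supremum defining $Z$ is restricted to a finite nonempty set $\mathcal T_0\subset\mathcal T$. The quantities $M_k$, $H_k$, $\sigma$, $E_k$, $w_k$ and $m_r$ still refer to the whole of $\mathcal T$.

Let $\mathcal F_k:=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial, and set
$$
Z^{(k)}:=\max_{t\in\mathcal T_0}\,(S_{n,t}-X_{k,t}+nc_t),\qquad Y_k:=Z-Z^{(k)}.
$$
Fix an ordering of $\mathcal T_0$. Let $\tau$ and $\tau_k$ be the first indices at which $Z$ and $Z^{(k)}$ are attained, and put $\eta_k:=X_{k,\tau_k}$. Evaluating each maximum at the maximizer of the other gives
$$
-M_k\le\eta_k\le Y_k\le X_{k,\tau}\le H_k\le M_k. \tag{3.1}
$$
The vector $X_k$ is independent of $(X_1,\dots,X_{k-1},\tau_k)$. Conditioning on the latter, we get
$$
\mathbb E_{k-1}[\eta_k]=0,\qquad\mathbb E_{k-1}[\eta_k^2]\le\sigma^2,\qquad\mathbb E_{k-1}[(-\eta_k)_+^r]\le m_r^r. \tag{3.2}
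$$

**Lemma 3.1.** *For $k=1,\dots,n$, almost surely $\mathbb E_{k-1}[Y_k^2]\le\sigma^2+w_{n-k+1}$.*

*Proof.* Put $j:=n-k+1$. For $i\ge k$, exchanging $X_i$ and $X_k$ preserves the joint law, fixes $X_1,\dots,X_{k-1}$, and turns $Y_k$ into $Y_i$. Hence $\mathbb E_{k-1}[Y_i]=\mathbb E_{k-1}[Y_k]$. Since $Y_i\le X_{i,\tau}$ by (3.1),
$$
\mathbb E_{k-1}[Y_k]=\frac1j\,\mathbb E_{k-1}\Big[\sum_{i=k}^nY_i\Big]\le\frac1j\,\mathbb E_{k-1}\Big[\sup_{t\in\mathcal T}\sum_{i=k}^nX_{i,t}\Big]=E_j .
$$
So $\rho:=Y_k-\eta_k$ satisfies $0\le\rho\le2M_k$ and $\mathbb E_{k-1}[\rho]\le E_j$. For any $b\ge0$,
$$
Y_k^2-\eta_k^2=(Y_k+\eta_k)\rho\le2M_k\,\rho\le b\rho+2M_k(2M_k-b)_+ .
$$
As $M_k$ is independent of $\mathcal F_{k-1}$, it follows that
$$
\mathbb E_{k-1}[Y_k^2]\le\sigma^2+bE_j+\int_0^1\Psi(s)\,(\Psi(s)-b)_+\,ds .
$$
If $q_j>0$, take $b=\Psi(q_j)$. Since $\Psi$ is nonincreasing, the integral equals $\int_0^{q_j}\Psi(s)(\Psi(s)-b)\,ds=w_j-bE_j$, which proves the claim. If $q_j=0$, then $E_j=w_j=0$, and we let $b\to\infty$. ∎

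### 3.2. Upper bound on the truncated exponential

**Lemma 3.2.** *Let $p>2$, $y>1$ and $\gamma:=y/(\min(p,3)\log y)$. For $0<\lambda<1/\gamma$ and all real $x$,*
$$
e^{\lambda\min(x,y)}\le1+\lambda x+g(x),\qquad\text{where}\quad g(x):=\frac{\lambda^2x^2}{2(1-\gamma\lambda)}+\lambda\int_0^ys^p\,\mathbf 1_{x>s}\,ds .
$$

*Proof.* Let $z:=\min(x,y,3\gamma)$, so that $z\le x$ and $|z|\le|x|$. Bernstein's classical estimate gives
$$
e^{\lambda z}\le1+\lambda z+\frac{\lambda^2z^2}2\sum_{i\ge0}\Big(\frac{\lambda z_+}3\Big)^i\le1+\lambda x+\frac{\lambda^2x^2}{2(1-\gamma\lambda)} .
$$
Here the first inequality follows from Taylor's formula if $z\le0$, and from $(i+2)!\ge2\cdot3^i$ if $z>0$. This proves the lemma when $\min(x,y)\le3\gamma$.

Otherwise, $z=3\gamma$ and
$$
e^{\lambda\min(x,y)}-e^{\lambda z}=\lambda\int_{3\gamma}^{y}e^{\lambda s}\,\mathbf 1_{x>s}\,ds ,
$$
so it suffices to show that $e^{\lambda s}\le s^p$ on $[3\gamma,y]$. Now $3\gamma\ge y/\log y\ge e$, and $(\log s)/s$ decreases on $[e,\infty[$. Therefore, for $s\in[3\gamma,y]$,
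$$
\lambda s\le\frac s\gamma\le ps\,\frac{\log y}y\le p\log s . \qquad ∎
$$

### 3.3. Proofs of Section 2

*Proof of Proposition 2.4.* We may assume $B>0$, since the case $B=0$ follows by letting $B\downarrow0$. By scaling, take $B=1$. Put $L:=\log(1/u)$ and $y:=u^{-1/p}$, and let $\gamma,\lambda,g$ be as in Lemma 3.2. Since $L=p\log y$, we have $\gamma L=\max(1,p/3)\,y$. Define
$$
T:=\sum_{k=1}^n\big(\min(D_k,y)-\mathbb E_{k-1}[D_k]\big).
$$
By (2.1),
$$
\mathbb E|W-T|=\sum_{k=1}^n\mathbb E[(D_k-y)_+]\le\int_y^\infty s^{-p}\,ds=\frac{uy}{p-1}. \tag{3.3}
$$

Let $A_k:=\mathbb E_{k-1}[g(D_k)]$. Lemma 3.2 and the inequality $1+a\le e^a$ give
$$
\mathbb E_{k-1}\big[e^{\lambda\min(D_k,y)}\big]\le\exp\big(\lambda\,\mathbb E_{k-1}[D_k]+A_k\big).
$$
By successive conditioning, $\mathbb E[\exp(\lambda T-\sum_kA_k)]\le1$. On the other hand, (2.1) and Fubini's theorem show that
$$
\sum_{k=1}^nA_k\le\frac{\lambda^2V}{2(1-\gamma\lambda)}+\lambda y\qquad\text{almost surely}.
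$$
The right-hand side is therefore an upper bound on $\log\mathbb E[e^{\lambda T}]$.

Take $\lambda=1/(\gamma+h)$ with $h>0$, so that $\lambda/(1-\gamma\lambda)=1/h$. Then (1.4), (1.5) and (3.3) yield
$$
\widetilde Q_W(u)\le\frac V{2h}+y+(\gamma+h)L+\frac y{p-1}=\frac V{2h}+hL+\kappa_p\,y .
$$
The infimum of $V/(2h)+hL$ over $h>0$ is $\sqrt{2VL}$, which completes the proof. ∎

*Proof of Theorems 2.1 and 2.3.* By (1.3), only the bounds on $\widetilde Q$ need proof. First restrict the supremum to a finite set $\mathcal T_0$, as in Section 3.1, and put $D_k:=\mathbb E_k[Y_k]$. Since $Z^{(k)}$ does not involve $X_k$, we have $\mathbb E_k[Z^{(k)}]=\mathbb E_{k-1}[Z^{(k)}]$. Hence
$$
Z-\mathbb E[Z]=\sum_{k=1}^n\big(\mathbb E_k[Z]-\mathbb E_{k-1}[Z]\big)=\sum_{k=1}^n\big(D_k-\mathbb E_{k-1}[D_k]\big).
$$
Jensen's inequality and Lemma 3.1 give
$$
\sum_{k=1}^n\mathbb E_{k-1}[D_k^2]\le V:=n(\sigma^2+v_n).
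$$

For the right tail, (3.1) implies $D_k\le H_k$, and $H_k$ is independent of $\mathcal F_{k-1}$. Thus
$$
\mathbb P_{k-1}(D_k>s)\le\mathbb P(H_1>s)\le\big(\Lambda_p^+(H_1)/s\big)^p .
$$
Proposition 2.4, with $B=n^{1/p}\Lambda_p^+(H_1)$, gives the bound of Theorem 2.1.

For the left tail, (3.1) implies $-D_k\le\mathbb E_k[-\eta_k]$. By the inequalities of Markov and Jensen and by (3.2),
$$
\mathbb P_{k-1}(-D_k>s)\le s^{-r}\,\mathbb E_{k-1}[(-\eta_k)_+^r]\le(m_r/s)^r .
$$
Proposition 2.4, applied to $(-D_k)$ with exponent $r$ and $B=n^{1/r}m_r$, gives the bound of Theorem 2.3.

Neither bound depends on $\mathcal T_0$. Along a sequence of finite sets increasing to $\mathcal T$, the restricted suprema increase to the full supremum, and so converge to it in $L^1$. By (1.4), both bounds pass to the limit. ∎
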